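\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Proj}{Proj}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fP}{\mathbb{P}}
\newcommand{\fR}{\mathbb{R}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\T}{T_\star}
\newcommand{\Tmax}{T_{\max}}
\newcommand{\optpi}{\pi^\star}
\newcommand{\hatc}{\widehat{c}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert_1}
\newcommand{\sumk}{\sum_{k=1}^K}

\title{Minimax Regret for Adversarial Stochastic Shortest Path:\\
A Short Proof by Flow Injection}
\author{Claude}
\date{Autonomous unpublished manuscript}

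\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Chen, Luo, and Wei on stochastic shortest path with adversarial costs and known transition: the minimax regret is $\widetilde\Theta(\sqrt{D\T K})$ under full information and $\widetilde\Theta(\sqrt{D\T SAK})$ under bandit feedback, in expectation and with high probability.
Here $K$ counts episodes, $SA$ counts state-action pairs, $D$ is the diameter, and $\T$ is the expected length of an episode under the best policy.

The proof runs multiplicative weights over occupancy measures whose flow constraints carry a small extra source at every state-action pair.
The extra flow bounds the exponential moments of the learner's cost, while the comparator disposes of it cheaply through the fast policy.
This device replaces the loop-free reduction, the log-barrier, the increasing learning rates, and the correction terms of the original proof, and the only tail bound needed is Markov's inequality.
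It also removes all assumptions on the hitting time of the best policy from states other than the initial one.
\end{abstract}

\section{Introduction}

We consider online learning in the stochastic shortest path (SSP) model.
In each of $K$ episodes, a learner walks through a known Markov Decision Process (MDP) until she arrives at a goal, paying at every step a cost that an adversary has fixed for that episode.
Her regret is the amount she pays in excess of the best single policy.
The difficulty specific to SSP is that a walk can revisit a state any number of times, so the cost of an episode is unbounded.

\citet{rosenberg} introduced the adversarial problem, and \citet{clw} determined its minimax regret.
Their upper bounds come from four algorithms.
One runs a multi-scale expert algorithm on top of many copies of Online Mirror Descent (OMD).
The other three pass to a loop-free MDP with horizon $H\geq 8\Tmax\ln K+4D\ln(4K/\delta)$, where $\Tmax$ is the largest expected hitting time of the best policy over all starting states and $\delta$ is the confidence level, and then skew its occupancy measures.
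The hardest case, bandit feedback with high probability, also uses a log-barrier, learning rates that increase separately for each pair, an estimated negative bias, and a strengthened Freedman inequality.

In this paper, we prove the whole theorem with two algorithms that play stationary policies in the original MDP.
The results are as follows (see also Table~\ref{tab}).
\begin{itemize}
\item With full information, Algorithm~\ref{alg:full} has expected regret $\widetilde O(\sqrt{D\T K})$ without knowing $\T$ (Theorem~\ref{thm:full-exp}). Given $T\geq\T$, a change of one parameter gives $\widetilde O(\sqrt{DTK\ln(1/\delta)})$ with probability $1-\delta$ (Theorem~\ref{thm:full-hp}).
\item With bandit feedback and given $T\geq\T$, Algorithm~\ref{alg:bandit} has regret at most $11\sqrt{DTSAK\iota}+24DSA\iota$ with probability $1-\delta$, where $\iota=\ln(3SA/\delta)$. The expected bound follows by integration (Theorem~\ref{thm:bandit}).
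\end{itemize}
All of these allow an adaptive adversary, and none involves $\Tmax$.
We also prove the matching lower bounds (Theorems~\ref{thm:full-lb} and~\ref{thm:bandit-lb}).
That part follows the argument of \citet{clw}, with the two feedback models treated together, and we claim no novelty for it.

\begin{table}[t]
\centering
\caption{Conditions under which each upper bound has the minimax rate up to logarithmic factors. In both works the last three rows take an upper bound $T$ on $\T$ as input. Since $H\geq D\geq 1$ and $T\geq 1$, the earlier conditions imply ours (for $\delta\le 1/2$).}
\label{tab}
\medskip
\renewcommand{\arraystretch}{1.2}
\small
\begin{tabular}{|l|c|c|}
\hline
 & \textbf{This work} & \citet{clw}\\ \hline
Full information, expectation & none & none\\
Full information, high probability & $TK\geq D\ln(1/\delta)$ & $K\geq H^2\ln(1/\delta)$\\ \hline
Bandit feedback, expectation & $TK\gtrsim DSA$ & $K\geq 64SAH^2$, oblivious adversary\\
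Bandit feedback, high probability & $TK\gtrsim DSA\ln(e/\delta)$ & $K\gtrsim SAH^2\ln(1/\delta)$\\ \hline
\end{tabular}
\end{table}

\paragraph{Techniques}
An occupancy measure is a unit flow from the initial state to the goal.
We optimize over flows $\phi$ that receive, in addition, an amount $\lambda\phi(i)+\theta$ at each pair $i$.
The injected flow is fictitious, and the two sides of the regret route it differently.
For the learner it follows her own policy, so a pair at which she could be trapped for a long time has a large $\phi(i)$, even if she rarely reaches it.
This is what bounds her exponential moments, through $\lambda$ under full information and through $\theta$ under bandit feedback.
For the comparator, linearity of the constraints lets the real flow follow the best policy while the injected flow follows the fast policy, at a cost of $O(D)$ per unit.

\paragraph{Related work}
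Entropic OMD over occupancy measures is due to \citet{zimin} for loop-free MDPs and to \citet{rosenberg} for SSP.
The closest work to ours is \citet{clw}.
Injection with $\lambda>0$ weights step $h$ by $(1-\lambda)^{-h}$, a geometric version of their skew $1+\lambda h$ that needs no time index; it also resembles the dilated bonuses of \citet{dilated}.
Later papers extend the original machinery.
\citet{finding} carry the reduction and the skew to unknown transitions, \citet{po} replace the loop-free MDP by a stack of discounted ones tuned with $\Tmax$, and \citet{sparse} reuse the two-level algorithm for sparse costs.
We know of no other proof of the minimax bandit bound.

Several of our ingredients are borrowed.
The update factor $1-\eta\ell$ is that of Prod \citep{prod}, and the weighted entropy is from \citet{bubeck}.
\citet{impossible} remark, for the expert problem, that a two-level algorithm can be flattened by giving copies of each expert different learning rates, and we do this with state-action pairs.
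Our bandit estimator is the implicit exploration estimator of \citet{kocak}, and the first half of Lemma~\ref{lem:bandit} is a form of the argument of \citet{neu}.
Normalizing by the probability of ever visiting a pair was used for SSP by \citet{po}.

\section{Preliminaries}\label{sec:prelim}

We use the model of \citet{clw}.
The MDP has $S$ states, including an initial state $s_0$, and a separate goal state.
Its set of state-action pairs is $\Gamma$, of size $n=SA$, and we often denote a pair by a single letter $i$.
The learner knows the probability $P(s|i)$ of moving to $s$ after playing $i$.
Before episode $k$, the adversary chooses $c_k\in[0,1]^\Gamma$, possibly as a function of the past.
The learner then walks from $s_0$ to the goal, playing each pair $i$ some number $N_k(i)$ of times.
Afterwards she sees all of $c_k$ (\emph{full information}) or only its entries with $N_k(i)>0$ (\emph{bandit feedback}).

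\paragraph{Proper policies and related concepts}
A stationary policy $\pi$ draws action $a$ in state $s$ with probability $\pi(a|s)$.
Let $T^\pi(s)$ be its expected number of steps from $s$ to the goal, and put $T_\pi=T^\pi(s_0)$.
We call $\pi$ \emph{proper} if every $T^\pi(s)$ is finite, and we assume that such a policy exists.
The \emph{fast policy} $\pi^f$ is a deterministic policy that minimizes $T^\pi(s)$ for all $s$ at once, and the \emph{diameter} is $D=\max_sT^{\pi^f}(s)\geq 1$.

\paragraph{Occupancy measure}
For a stationary $\pi$, define a vector $p_\pi$ and a nonnegative matrix $P_\pi$, indexed by $\Gamma$, through
\[
p_\pi(s,a)=\pi(a|s)\,\Ind\{s=s_0\},\qquad (P_\pi v)(s,a)=\pi(a|s)\sum_iP(s|i)\,v(i).
\]
The pair played at step $h$ is $i$ with probability $(P_\pi^{h-1}p_\pi)(i)$.
Let $G_\pi=\sum_{h\geq0}P_\pi^h$, so that $G_\pi(i,i')$ is the expected number of plays of $i$ in a walk that begins with the pair $i'$ and continues with $\pi$.
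The \emph{occupancy measure} $q_\pi=G_\pi p_\pi$ lists the expected numbers of plays in an episode, and $\norm{q_\pi}=T_\pi$.
Each column of $G_{\pi^f}$ sums to at most $1+D$, so
\begin{equation}\label{eq:fast}
\norm{G_{\pi^f}v}\leq 2D\norm{v}\qquad\text{for all }v.
\end{equation}

\paragraph{Learning objective}
Let $\optpi$ minimize $\sum_k\inner{q_\pi}{c_k}$ over deterministic proper policies, and let $\T=T_{\optpi}$.
The regret is $R_K=\sumk\inner{N_k-q_{\optpi}}{c_k}$.
Comparison with $\pi^f$ shows that $\sum_k\inner{q_{\optpi}}{c_k}\leq DK$.
Against an adaptive adversary, $\optpi$ and $\T$ are random.

\paragraph{Other notations and two standard facts}
Inequalities between vectors are entrywise, and $\one$ is the all-ones vector.
We write $\E_k$ for the expectation given $c_k$ and everything before episode $k$.
For a nonempty polyhedron $\Omega\subseteq\fR_{\geq0}^d$ and learning rates $\eta_1,\dots,\eta_d>0$, let
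\[
B(u,w)=\sum_i\frac1{\eta_i}\Big(u(i)\ln\frac{u(i)}{w(i)}-u(i)+w(i)\Big),\qquad \Proj(w)=\argmin_{v\in\Omega}B(v,w).
\]
Coordinates that vanish on all of $\Omega$ are held at zero and left out of $B$.
Given a positive vector $w_0$ and losses $\ell_k$, the \emph{multiplicative update} is
\begin{equation}\label{eq:update}
w_1=\Proj(w_0),\qquad w_{k+1}=\Proj(w_k'),\quad\text{where } w_k'(i)=w_k(i)\big(1-\eta_i\ell_k(i)\big).
\end{equation}
Both facts below are proved in Appendix~\ref{app:standard}.

\begin{lemma}\label{lem:update}
If $\eta_i\ell_k(i)<1$ for all $i$ and $k$, then every $u\in\Omega$ satisfies
\[
\sumk\inner{w_k}{\ell_k}\leq B(u,w_0)+\sumk\sum_i\frac{u(i)}{\eta_i}\ln\frac1{1-\eta_i\ell_k(i)}.
\]
\end{lemma}

\begin{lemma}\label{lem:markov}
If each $X_k$ is determined by the end of episode $k$ and $\E_k[e^{X_k}]\leq1$, then $\sumk X_k\leq\ln(1/\delta)$ with probability at least $1-\delta$.
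\end{lemma}

\section{Minimax Regret for the Full-information Setting}\label{sec:full}

We begin with the decision set, which serves both feedback models.
The proofs for this section are in Appendix~\ref{app:full}.

\begin{definition}\label{def:flow}
For $0\leq\lambda\leq\frac1{4D}$ and $\theta\geq0$, let $\Phi(\lambda,\theta)$ be the polyhedron of all $\phi\in\fR^\Gamma_{\geq0}$ for which $z=\phi-(\lambda\phi+\theta\one)$ satisfies
\[
z\geq0,\qquad \sum_az(s,a)=\Ind\{s=s_0\}+\sum_iP(s|i)\,\phi(i)\quad\text{for every non-goal state }s.
\]
The policy of $\phi$ is $\pi_\phi(a|s)\propto z(s,a)$, with $\pi_\phi(\cdot|s)=\pi^f(\cdot|s)$ if $z(s,\cdot)=0$.
\end{definition}

In words, $\lambda\phi+\theta\one$ is injected, and $z$ records how the flow arriving at each state is divided among its actions.
The case $\lambda=\theta=0$ gives the usual flow constraints.
We use two properties of this set.
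The first concerns the learner: $\phi$ accounts for all the flow, real and injected, as it moves under $\pi_\phi$.

\begin{lemma}\label{lem:learner}
If $\phi\in\Phi(\lambda,\theta)$ and $\pi=\pi_\phi$, then
$\phi\geq\sum_{h\geq1}(1-\lambda)^{-h}P_\pi^{h-1}(p_\pi+\theta\one)$.
In particular $q_\pi\leq\phi$, so an episode under $\pi$ has finite expected length.
\end{lemma}

The second concerns the comparator: every occupancy measure is close to a point of the set.

\begin{lemma}\label{lem:comparator}
For every proper $\pi$ there is $u\in\Phi(\lambda,\theta)$ with $u\geq q_\pi$ and $\norm{u-q_\pi}\leq4D(\lambda T_\pi+\theta n)$.
\end{lemma}

The point $u$ is obtained by sending the injected flow along $\pi^f$.
Sending it along $\optpi$ would bring in $\Tmax$ in place of $D$.

\subsection{Optimal expected regret}

The right learning rate is about $\sqrt{\T/(DK)}$, which is unknown.
Algorithm~\ref{alg:full} therefore keeps one copy of each pair for every rate in a dyadic grid, and constrains only the sum of the copies.
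It places no bound on the hitting time.
Each update is a single convex program with $O(n\ln(2DK))$ variables and linear constraints.

\begin{algorithm}[ht]
\caption{Flow Injection with Full Information}\label{alg:full}
\textbf{Input:} $\lambda\in[0,\frac1{4D}]$.

\textbf{Define:} $J=\lceil\log_2(2DK)\rceil$; coordinate $(i,j)\in\Gamma\times\{1,\dots,J\}$ has learning rate $2^{-j}$.

\textbf{Define:} $\Omega=\{w\geq0:\sum_jw(\cdot,j)\in\Phi(\lambda,0)\}$.

\textbf{Initialization:} $w_1=\Proj(w_0)$, where $w_0=\one/(8nDK)$.

\textbf{for} $k=1,\dots,K$ \textbf{do}

\qquad Play $\pi_{\phi_k}$ for $\phi_k=\sum_jw_k(\cdot,j)$, and observe $c_k$.

\qquad Compute $w_{k+1}$ by Eq.~\eqref{eq:update} with $\ell_k(i,j)=c_k(i)$.
\end{algorithm}

In Lemma~\ref{lem:update} we may place the comparator in whichever copy is best in hindsight.
This gives a deterministic bound.

\begin{lemma}\label{lem:pathwise}
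Let $L=\ln(16nDK\T)$. On every run of Algorithm~\ref{alg:full},
\[
\sumk\inner{\phi_k-q_{\optpi}}{c_k}\leq5L\sqrt{D\T K}+6\lambda D\T K.
\]
\end{lemma}

Since $\E_k[N_k]\leq\phi_k$ by Lemma~\ref{lem:learner}, taking expectations proves the parameter-free bound.

\begin{theorem}\label{thm:full-exp}
With $\lambda=0$, Algorithm~\ref{alg:full} satisfies $\E[R_K]\leq\E\big[5L\sqrt{D\T K}\big]$.
\end{theorem}

For a fixed cost sequence the expectation on the right can be dropped.

\paragraph{Lower bound}
The rate cannot be improved beyond logarithmic factors.
The next statement is proved together with its bandit counterpart in Appendix~\ref{app:lb}.

\begin{theorem}\label{thm:full-lb}
Let $D\geq1$ and $K\geq T\geq D+1$.
There are an MDP of diameter $D+2$ and a distribution over cost sequences, each with $\T=T+1$, on which every full-information learner has $\E[R_K]\geq\frac1{32}\sqrt{DTK}$.
\end{theorem}

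\subsection{Optimal high-probability regret}

For $\lambda>0$, Lemma~\ref{lem:learner} says that $\phi_k$ charges step $h$ with weight at least $e^{\lambda h}$.
The cost of the first $h$ steps is at most $h$, so the linear quantity that the algorithm minimizes also bounds the exponential moment of the realized cost.

\begin{lemma}\label{lem:mgf}
Algorithm~\ref{alg:full} satisfies $\E_k\big[e^{\lambda\inner{N_k}{c_k}}\big]\leq1+\lambda\inner{\phi_k}{c_k}$.
\end{lemma}

No truncation or variance estimate is then needed, and it only remains to choose $\lambda$.

\begin{theorem}\label{thm:full-hp}
Let $T\geq1$, $\delta\in(0,1)$, and $\lambda=\min\big\{\frac1{4D},\sqrt{\ln(1/\delta)/(DTK)}\big\}$.
With probability at least $1-\delta$, if $\T\leq T$ then Algorithm~\ref{alg:full} satisfies
\[
R_K\leq5L\sqrt{D\T K}+7\sqrt{DTK\ln(1/\delta)}+4D\ln(1/\delta).
\]
\end{theorem}

The last term is smaller than the middle one once $TK\geq D\ln(1/\delta)$.

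\section{Minimax Regret for the Bandit Feedback Setting}\label{sec:bandit}

We now turn to bandit feedback, where we take $\lambda=0$, inject a constant amount $\theta=2\eta$ at each pair, and use one fixed learning rate $\eta$.
The proofs for this section are in Appendix~\ref{app:bandit}.

\paragraph{First-visit estimator}
Costs do not change within an episode, so only the first visit to a pair is informative.
Let $x_k(i)$ be the probability that $\pi=\pi_{\phi_k}$ plays $i$ at least once, and define
\begin{equation}\label{eq:estimator}
\hatc_k(i)=\frac{c_k(i)\,\Ind\{N_k(i)>0\}}{x_k(i)+\eta}.
\end{equation}
Almost surely every visited pair has $x_k(i)>0$, so $\eta\hatc_k(i)<1$, as Lemma~\ref{lem:update} requires.

\begin{algorithm}[ht]
\caption{Flow Injection with Bandit Feedback}\label{alg:bandit}
\textbf{Input:} hitting time bound $T\geq T_{\pi^f}$ and confidence level $\delta\in(0,1)$.

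\textbf{Parameters:} $\iota=\ln(3n/\delta)$, learning rate $\eta=\sqrt{T\iota/(DnK)}$ for all pairs, and $W=T+8\eta Dn$.

\textbf{Define:} $\Omega=\{\phi\in\Phi(0,2\eta):\norm{\phi}\leq W\}$ (nonempty by Lemma~\ref{lem:comparator} for $\pi^f$).

\textbf{Initialization:} $\phi_1=\Proj(\phi_0)$, where $\phi_0=(W/n)\one$.

\textbf{for} $k=1,\dots,K$ \textbf{do}

\qquad Play $\pi_{\phi_k}$, and form $\hatc_k$ by Eq.~\eqref{eq:estimator}.

\qquad Compute $\phi_{k+1}$ by Eq.~\eqref{eq:update} with $\ell_k=\hatc_k$.
\end{algorithm}

\paragraph{Injected flow pays for repeated visits}
By the Markov property, conditionally on being positive, $N_k(i)$ is geometric with mean $m_k(i)=G_\pi(i,i)$.
Hence $q_\pi(i)=x_k(i)m_k(i)$.
Lemma~\ref{lem:learner} gives $\phi_k\geq q_\pi+2\eta G_\pi\one$.
Thus $G_\pi=(I-P_\pi)^{-1}$ is finite, one matrix inversion yields $x_k$, and
\begin{equation}\label{eq:key}
\phi_k(i)\geq\big(x_k(i)+2\eta\big)\,m_k(i).
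\end{equation}
However large $m_k(i)$ is, $N_k(i)/\phi_k(i)$ therefore has the scale of the importance weight in Eq.~\eqref{eq:estimator}.
The analysis reduces to two computations about a single pair, one with a Bernoulli variable and one with a geometric variable.

\begin{lemma}\label{lem:bandit}
For every $k$ and $i$, we have $\E_k[e^{X_k(i)}]\leq1$ and $\E_k[e^{Y_k(i)}]\leq1$, where
\[
X_k(i)=\ln\frac1{1-\eta\hatc_k(i)}-\eta c_k(i),\qquad
Y_k(i)=\frac{\eta N_k(i)c_k(i)}{\phi_k(i)}-\eta\hatc_k(i).
\]
\end{lemma}

The first inequality lets us replace the right side of Lemma~\ref{lem:update} by the comparator's true cost.
The second lets us replace its left side by the learner's realized cost.

\begin{theorem}\label{thm:bandit}
With probability at least $1-\delta$, if $\T\leq T$ then Algorithm~\ref{alg:bandit} satisfies
\[
R_K\leq11\sqrt{DTSAK\iota}+24DSA\iota,\qquad \iota=\ln(3SA/\delta).
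\]
If $\T\leq T$ almost surely and the algorithm is run with $\delta=1/e$, the same expression bounds $\E[R_K]$.
\end{theorem}

When $TK\gtrsim DSA\ln(e/\delta)$, the second term is at most $O(\sqrt{\ln(3SA)})$ times the first.
The choice $T=\T$ then matches the following lower bound, in which $S-2\geq SA/6$.

\begin{theorem}\label{thm:bandit-lb}
Let $D\geq1$, $T\geq D+1$, $S\geq4$, and $K\geq ST$.
There are an MDP with $S$ states, $A<3$, and diameter $D+2$, and a distribution over cost sequences, each with $\T=T+1$, on which every learner with bandit feedback has $\E[R_K]\geq\frac1{32}\sqrt{DT(S-2)K}$.
\end{theorem}

\section{Conclusion}

All four minimax upper bounds for adversarial SSP with known transition follow from one multiplicative update once a small source is added to the flow constraints.
Two limitations of the original theorem remain.
First, the high-probability and bandit bounds still take an upper bound on $\T$ as input, which here sets the amount of injected flow.
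Second, the argument uses the transition function both in the decision set and in the estimator, and we do not know whether it extends to the unknown transitions studied by \citet{finding}.

\appendix

\section{Omitted details for Section~\ref{sec:full}}\label{app:full}

\subsection{Proof of Lemma~\ref{lem:learner}}
We have $z(s,a)=\pi(a|s)\sum_{a'}z(s,a')$, so the flow constraints give $z=p_\pi+P_\pi\phi$. Equivalently,
\[
\phi=(1-\lambda)^{-1}\big(p_\pi+\theta\one+P_\pi\phi\big).
\]
Substitute this identity into itself repeatedly and drop the nonnegative remainder. \qed

\subsection{Proof of Lemma~\ref{lem:comparator}}
Write $G=G_{\pi^f}$ and set
\[
b=\sum_{r\geq0}(\lambda G)^r(\lambda q_\pi+\theta\one)\geq0,\qquad u=q_\pi+Gb.
\]
By Eq.~\eqref{eq:fast} and $2\lambda D\leq\frac12$, the series converges, $\norm{b}\leq2(\lambda T_\pi+\theta n)$, and $\norm{u-q_\pi}\leq4D(\lambda T_\pi+\theta n)$.
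Moreover $b=\lambda q_\pi+\theta\one+\lambda Gb=\lambda u+\theta\one$.
The vector $z$ that Definition~\ref{def:flow} associates with $u$ is therefore
\[
z=u-b=q_\pi+(G-I)b=p_\pi+P_\pi q_\pi+P_{\pi^f}Gb\geq0.
\]
Summing over the actions at $s$ removes both policies and leaves $\Ind\{s=s_0\}+\sum_iP(s|i)(q_\pi+Gb)(i)$, as required. \qed

\subsection{Proof of Lemma~\ref{lem:pathwise}}
Let $\pi$ be $\optpi$ or $\pi^f$. In both cases $T_\pi\leq\T$ and $\sum_k\inner{q_\pi}{c_k}\leq DK$.
Take $u$ from Lemma~\ref{lem:comparator}, so that $\norm{u-q_\pi}\leq4\lambda D\T$ and $1\leq\norm{u}\leq2T_\pi$.
Fix $j\in\{1,\dots,J\}$, write $\eta=2^{-j}$, and let $u^j\in\Omega$ equal $u$ on copy $j$ and zero on the other copies.
Since $2^{J+1}\leq8DK$,
\[
B(u^j,w_0)\leq\frac{\norm{u}(L-1)}{\eta}+\frac{2^{J+1}}{8DK}\leq\frac{2T_\pi L}{\eta}.
\]
Lemma~\ref{lem:update} and the inequality $-\ln(1-y)\leq y+y^2$ for $y\in[0,\frac12]$ now give
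\[
\sumk\inner{\phi_k}{c_k}\leq\frac{2T_\pi L}{\eta}+(1+\eta)\sumk\inner{u}{c_k}
\leq\sumk\inner{q_\pi}{c_k}+\eta DK+\frac{2T_\pi L}{\eta}+6\lambda D\T K.
\]
If $\T\leq DK$, take $\pi=\optpi$ and a grid point $\eta$ between $\frac12\sqrt{\T/(DK)}$ and $\sqrt{\T/(DK)}$.
The two middle terms on the right then total at most $(1+4L)\sqrt{D\T K}$.
If $\T>DK$, take $\pi=\pi^f$ and $\eta=\frac12$.
The first three terms then total at most $\frac32DK+4DL\leq(\frac32+4L)\sqrt{D\T K}$.
Both cases give the claim, because $L\geq2$ and $\optpi$ has nonnegative cost. \qed

\subsection{Proof of Lemma~\ref{lem:mgf}}
Let $i_h$ be the pair played at step $h$, and let $C_h\leq h$ be the cost of the first $h$ steps. Then
\[
e^{\lambda C_h}-e^{\lambda C_{h-1}}=e^{\lambda C_h}\big(1-e^{-\lambda c_k(i_h)}\big)\leq e^{\lambda h}\lambda c_k(i_h)\leq\lambda(1-\lambda)^{-h}c_k(i_h).
\]
Sum over the steps of the episode and take expectations. With $\pi=\pi_{\phi_k}$, Lemma~\ref{lem:learner} gives
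$\E_k[e^{\lambda\inner{N_k}{c_k}}]-1\leq\lambda\sum_{h\geq1}(1-\lambda)^{-h}\inner{P_\pi^{h-1}p_\pi}{c_k}\leq\lambda\inner{\phi_k}{c_k}$. \qed

\subsection{Proof of Theorem~\ref{thm:full-hp}}
By Lemma~\ref{lem:mgf} and $1+y\leq e^y$, Lemma~\ref{lem:markov} applies to $\lambda\inner{N_k-\phi_k}{c_k}$.
With probability at least $1-\delta$, therefore,
\[
\sumk\inner{N_k-\phi_k}{c_k}\leq\frac{\ln(1/\delta)}{\lambda}\leq\sqrt{DTK\ln(1/\delta)}+4D\ln(1/\delta).
\]
Add the bound of Lemma~\ref{lem:pathwise}, in which $6\lambda D\T K\leq6\sqrt{DTK\ln(1/\delta)}$ when $\T\leq T$. \qed

\section{Omitted details for Section~\ref{sec:bandit}}\label{app:bandit}

\subsection{Proof of Lemma~\ref{lem:bandit}}
We drop the indices $k$ and $i$.
If $x=0$, then $X\leq0$ and $Y=0$ almost surely, so assume $x>0$.
The claim for $X$ follows from
\[
\E\Big[\frac1{1-\eta\hatc}\Big]=1+x\cdot\frac{\eta c}{x+\eta-\eta c}\leq1+\eta c\leq e^{\eta c}.
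\]
For $Y$, note that $Y=0$ when $N=0$.
Put $t=\eta c/\phi$. Eq.~\eqref{eq:key} gives $mt\leq\eta c/(x+2\eta)<1$.
The moment generating function of a geometric variable with mean $m$ then yields
\[
\E\big[e^{tN}\,\big|\,N>0\big]=\frac1{1-m(1-e^{-t})}\leq\frac1{1-mt}\leq1+\frac{\eta c}{x+2\eta-\eta c}\leq\exp\Big(\frac{\eta c}{x+\eta}\Big).
\]
On the event $N>0$ we have $Y=tN-\eta c/(x+\eta)$, so $\E[e^Y\mid N>0]\leq1$. \qed

\subsection{Proof of Theorem~\ref{thm:bandit}}
Let
\[
Z_k=\sum_i\frac{\phi_k(i)}{W}\,Y_k(i)=\frac\eta W\big(\inner{N_k}{c_k}-\inner{\phi_k}{\hatc_k}\big).
\]
As $\norm{\phi_k}\leq W$, this is a convex combination of $0$ and the $Y_k(i)$, with weights fixed before the episode.
Convexity of the exponential and Lemma~\ref{lem:bandit} give $\E_k[e^{Z_k}]\leq1$.
By Lemma~\ref{lem:markov} and a union bound over $n+1$ sequences, with probability at least $1-\delta$,
\[
\sumk Z_k\leq\iota\qquad\text{and}\qquad\sumk X_k(i)\leq\iota\quad\text{for all }i.
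\]
This event does not refer to a comparator, so we may choose one in hindsight.
Suppose $\T\leq T$ and take $u$ from Lemma~\ref{lem:comparator} for $\optpi$.
Then $\norm{u-q_{\optpi}}\leq8\eta Dn$, so $\norm{u}\leq W$ and $u\in\Omega$.
Also $\eta B(u,\phi_0)\leq W\ln n+W\leq W\iota$.
Using Lemma~\ref{lem:update} in the second step,
\begin{align*}
\sumk\inner{N_k}{c_k}
&\leq\sumk\inner{\phi_k}{\hatc_k}+\frac{W\iota}\eta
\leq\sumk\inner{u}{c_k}+\frac1\eta\sum_iu(i)\sumk X_k(i)+\frac{2W\iota}\eta\\
&\leq\sumk\inner{q_{\optpi}}{c_k}+8\eta DnK+\frac{3W\iota}\eta.
\end{align*}
Hence $R_K\leq8\eta DnK+3T\iota/\eta+24Dn\iota$, and the value of $\eta$ gives the first claim.

The derivation of the last display did not use the value of $\eta$.
If $\T\leq T$ almost surely, it shows for every $y>0$ that $R_K$ exceeds $8\eta DnK+3W(\ln(3n)+y)/\eta$ with probability at most $e^{-y}$.
Integration bounds $\E[R_K]$ by this expression at $y=1$, which is the second claim. \qed

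\subsection{Proof of Theorems~\ref{thm:full-lb} and~\ref{thm:bandit-lb}}\label{app:lb}
We adapt the instance of \citet{clw}, adding a branch of constant cost so that $\T$ is the same for every realization.
Let $M=S-2\geq2$, taking $S=4$ for Theorem~\ref{thm:full-lb}.
Set $\nu=1$ for full information and $\nu=M$ for bandit feedback, so that $K\geq\nu T$ in both cases. Put
\[
\alpha=\frac D{2T}\leq\frac12,\qquad\epsilon=\sqrt{\frac{\alpha\nu}{32K}}\leq\frac\alpha2.
\]

\paragraph{The instance}
At $s_0$, action $j\in\{1,\dots,M+1\}$ is free and leads to a state $s_j$.
Each such $s_j$ has a \emph{quick} and a \emph{slow} action, which reach the goal with probability $1/(D+1)$ and $1/T$ respectively, and otherwise stay at $s_j$.
There are $3(S-1)$ pairs, and the diameter is $D+2$.
Quick actions cost $1$, and the slow action at $s_{M+1}$ costs $\alpha$.
The other slow actions have Bernoulli costs, independent across states and episodes.
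Under the law $\fP_0$ these all have mean $\alpha$.
Under $\fP_j$, for $1\le j\leq M$, the mean at $s_j$ is lowered to $\alpha-\epsilon$.
The adversary uses $\fP_j$ for a uniformly random $j\in\{1,\dots,M\}$.

A deterministic policy that leaves by a quick action has expected cost $D+1$ per episode, whereas the slow action at $s_{M+1}$ gives $D/2$.
So $\optpi$ always leaves by a slow action, and $\T=T+1$.

\paragraph{The regret}
Under $\fP_j$, $c_k$ is independent of the walk in episode $k$, so the learner's costs may be replaced by their means.
At a state whose slow action has mean $\mu$, either action has mean cost at least $\mu T$ times its probability of ending the episode.
From that state on, these probabilities sum to $1$ in expectation, so the learner's expected cost is at least $\mu T$.
Let $K_j$ count the episodes in which she goes to $s_j$.
Comparison with the policy that plays the slow action at $s_j$ gives
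\[
\E_{\fP_j}[R_K]\geq T\epsilon\,\big(K-\E_{\fP_j}[K_j]\big).
\]
Let $Q_j$ be the law of the learner's actions and observations under $\fP_j$.
By the chain rule, each episode that reveals the slow cost at $s_j$ contributes to $\KL(Q_0,Q_j)$ the amount
\[
\KL\big(\mathrm{Ber}(\alpha),\mathrm{Ber}(\alpha-\epsilon)\big)\leq\frac{\epsilon^2}{(\alpha-\epsilon)(1-\alpha+\epsilon)}\leq\frac{4\epsilon^2}{\alpha}=\frac{\nu}{8K},
\]
and other episodes contribute nothing.
There are $K$ such episodes under full information and at most $K_j$ under bandit feedback.
As $\sum_jK_j\leq K$, in both cases the average of $\KL(Q_0,Q_j)$ over $j$ is at most $\frac18$.
Pinsker's and Jensen's inequalities give
\[
\frac1M\sum_{j=1}^M\E_{\fP_j}[K_j]\leq\frac1M\sum_{j=1}^M\Big(\E_{\fP_0}[K_j]+K\sqrt{\KL(Q_0,Q_j)/2}\Big)\leq\frac KM+\frac K4\leq\frac{3K}4.
\]
Therefore $\E[R_K]\geq T\epsilon K/4=\frac1{32}\sqrt{DT\nu K}$. \qed

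\section{Standard Inequalities}\label{app:standard}

\begin{proof}[Proof of Lemma~\ref{lem:update}]
Once the identically zero coordinates are removed, $\Omega$ contains a positive point by convexity.
For positive $w$, the function $B(\cdot,w)$ is strictly convex and coercive, so it has a unique minimizer $v$ on $\Omega$.
This minimizer is positive, since otherwise the derivative towards a positive point would be $-\infty$.
First-order optimality gives, for $u\in\Omega$,
\[
B(u,w)-B(u,v)-B(v,w)=\sum_i\frac{u(i)-v(i)}{\eta_i}\ln\frac{v(i)}{w(i)}\geq0,
\]
so projection does not increase $B(u,\cdot)$. Hence $B(u,w_1)\leq B(u,w_0)$ and
\[
B(u,w_{k+1})\leq B(u,w_k')=B(u,w_k)-\inner{w_k}{\ell_k}+\sum_i\frac{u(i)}{\eta_i}\ln\frac1{1-\eta_i\ell_k(i)}.
\]
Sum over $k$ and use $B(u,w_{K+1})\geq0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:markov}]
The tower rule gives $\E[\exp(\sum_kX_k)]\leq1$. Apply Markov's inequality.
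\end{proof}

\end{document}
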